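\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Only Polynomial Attention Can Be Sampled in Turnstile Streams,\\ and Tensor Products Are Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attention sampler returns a token with probability proportional to $g(\ip{a}{x})$, where $a\in\R^d$ is the key of the token, $x$ is a query, and $g$ is an activation function. We determine which activations admit small-space samplers when tokens from a vocabulary of size $n$ are inserted into and deleted from a multiset. Under a mild regularity condition, $\poly(d,\log n)$ space is possible if and only if $g$ is within constant factors of the modulus of a polynomial. If the polynomial has degree $t$ and $n$ is large enough, the space complexity is $d^t$ up to logarithmic factors, so the tensor product feature map is optimal. In particular, $|z|^p$ needs $n^{\Omega(1)}$ bits in dimension $O(\log n)$ for every non-integer $p$, as do the ReLU, sigmoid and Huber functions. The lower bounds hold for all one-pass algorithms, and they extend to estimating the normalizing constant and to $\ell_p$ regression.
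\end{abstract}

\section{Introduction}

The attention mechanism \cite{VSP17} compares a query with the key of every token in the context, so its memory grows with the context. A standard remedy replaces the exponential in softmax by a polynomial of degree $t$ \cite{KMZ24}. The context can then be summarized by sums of the tensor powers $a,a^{\otimes2},\dots,a^{\otimes t}$ of its keys. This summary has about $d^t$ entries, and a token is removed by subtracting its contribution.

Song, Xie and Zhou \cite{SXZ25} proposed to find the important entries of attention by sampling them in a turnstile stream. They defined attention samplers for a general activation $g$ and treated two cases. The exponential requires linear space, while the square admits a small sketch. Many other activations are in use, and $d^t$ is already large for modest $t$. This leads to the question:
\begin{center}
\emph{Which attention mechanisms can be sampled in small space under insertions and deletions,\\ and can any algorithm use less space than the tensor product?}
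\end{center}

\paragraph{Attention samplers.}
We study streams in which whole tokens arrive and leave. The rows $a_1,\dots,a_n$ of a fixed matrix $A\in\R^{n\times d}$ are the keys of a vocabulary. The context is a multiset with multiplicity vector $w\in\Z^n$. An update $(i,\pm1)$ inserts or deletes one copy of token $i$, and $w\ge0$ at all times. A query $x\in\R^d$ is given after the stream.

\begin{definition}[Attention sampler]
For $g:\R\to[0,\infty)$, let
\[
Z(x)=\sum_{i=1}^n w_i\,g(\ip{a_i}{x}),\qquad p_i=\frac{w_i\,g(\ip{a_i}{x})}{Z(x)},
\]
with $p_i=0$ if $Z(x)=0$. A \emph{$\kappa$-sampler} returns each $i$ with probability at most $\kappa p_i+n^{-2}$, and returns some index with probability at least $2/3$ if $Z(x)>0$. A \emph{$\kappa$-estimator} returns a number in $[Z(x),\kappa Z(x)]$ with probability at least $2/3$.
\end{definition}

The updates in \cite{SXZ25} change entries of $A$ and $x$ instead. Adding a key to its row $w_i$ times in that model gives the weight $g(w_i\ip{a_i}{x})$, whereas attention over $w_i$ copies of the token gives $w_i\,g(\ip{a_i}{x})$.

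We answer both parts of the question for all \emph{regular} activations (Definition~\ref{def:regular}). This class contains the exponential, sigmoid, softplus and Huber functions, all positive powers of $|z|$ and of ReLU, and all nonzero nonnegative continuous semialgebraic functions. Write $g\asymp h$ if $ch\le g\le Ch$ for positive constants $c,C$. Our results are the following (see Theorem~\ref{thm:main}).

\begin{itemize}
\item If $g\asymp|P|$ for a complex polynomial $P$ of degree $t$, then $d^t\poly(1/\epsilon,\log n)$ bits suffice for a $(1+\epsilon)$-sampler and a $(1+\epsilon)$-estimator. This direction uses standard tools.
\item For such $g$, even an $n^c$-sampler or $n^c$-estimator needs $\Omega(\min\{(d/\log n)^t,n^c\})$ bits, where $c>0$ depends only on $g$.
\item For every other regular $g$, an $n^c$-sampler or $n^c$-estimator needs $n^{\Omega(1)}$ bits, which rules out $\poly(d,\log n)$ space. If $g$ grows at most polynomially, this holds already for $d=O(\log n)$.
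\item The bounds for $g(z)=|z|^p$ carry over to $\ell_p$ regression on a dynamic multiset of rows (see Corollary~\ref{cor:regression}).
\end{itemize}

\paragraph{Hardness of deletions.}
For $g(z)=|z|^p$, estimating $Z(x)$ is the $\ell_p$ subspace sketch problem \cite{LWW21}. Without deletions it suffices to store $d^{\max\{1,p/2\}}\poly(1/\epsilon,\log n)$ weighted rows, for every $p>0$ \cite{WY23}. With deletions the complexity is discontinuous in $p$. It is about $d$ for $p=1$ and about $d^2$ for $p=2$, but it is $n^{\Omega(1)}$ for every $p$ strictly between them. For large integers $p$, deletions roughly square the space.

\paragraph{Why polynomials appear.}
An algorithm with $S$ bits can only see $w$ through a space $V$ of $O(S)$ linear functionals. We put large random multiplicities on the tokens where $g$ is small. To detect an important token through this noise, some $f\in V$ must be small on average wherever $g$ is small. For a random query, the covariance of $V$ over the tokens with a given value of $\ip{a_i}{x}$ is close to a matrix polynomial in that value. Its coefficients of degree $2k$ and higher are negligible unless $S$ is about $d^k$.

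The main difficulty is that the noise bounds only the first moment of $f$, while the covariance describes the second moment. Thus $f$ might be small on average merely because it is sparse. We exclude this by showing that the resolvent of the matrix polynomial is smooth near a random point. It follows that if the average size of $f$ vanishes to order greater than $k-1$, then its mean square vanishes to order $2k$. This rounding up to an integer gives both lower bounds.

\section{Related Work}

\paragraph{On sampling.}
Turnstile $\ell_p$ samplers were developed in \cite{MW10,JST11,JW21} and extended to rows of a matrix under entrywise updates in \cite{MRWZ20,MO24}. The zero-one laws of \cite{BO10,BCWY16} classify sums $\sum_i g(w_i)$, where the nonlinearity acts on the multiplicities. In our problem it acts on an inner product that is unknown during the stream.

\paragraph{On tensors.}
Sketches of tensor powers \cite{AKK20} use far fewer than $d^t$ coordinates, but their error on $\ip{a}{x}^t$ scales with $\|a\|_2^t\|x\|_2^t$. Li, Wang and Woodruff \cite{LWW21} observed that tensor powers give an exact subspace sketch of size $O(d^p)$ for even $p$. Chu et al.\ \cite{CAM24} showed that only low-degree polynomials preserve low rank when applied entrywise. That result limits the method of low-rank factorization, while ours applies to arbitrary algorithms.

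\paragraph{On sketching.}
Among streaming lower bounds, the closest to ours is due to Chen, Khanna and Li \cite{CKL22}. They used Gaussian edge weights to show that weight updates make spectral sparsification of graphs harder for a class of linear sketches. Khanna et al.\ \cite{KPSW25} proved a polynomial lower bound for the diameter of a dynamic multiset in a general metric. Reductions from turnstile algorithms to linear sketches appear in \cite{LNW14,HLY19} and, for streams of polynomial length, in \cite{JLY26}. Our Lemma~\ref{lem:linear} is a reduction of this kind. It follows the multiparty argument of \cite{HLY19} and the idea of Chang's lemma \cite{Cha02}, and we prove it in the form we need. To our knowledge, neither the $d^p$ lower bound for general $p$ nor the hardness of non-integer $p$ was known, even for linear sketches.

\paragraph{On theoretical attention.}
Haris and Onak \cite{HO25} proved linear space lower bounds for softmax attention with relative error. Chen et al.\ \cite{CFI26} gave nearly tight bounds for softmax with bounded keys in insertion-only streams. Their lower bound also uses Hermite expansions. They expand the kernel, while we expand the covariance of an unknown sketch.

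\paragraph{Organization of the rest of the paper.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:exp} handles activations of superpolynomial growth, and Section~\ref{sec:upper} gives the algorithm. Section~\ref{sec:lower} proves a lower bound criterion for arbitrary $g$. Section~\ref{sec:general} applies it to all regular activations.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Constants may depend on $g$. We assume that $d\le n$ and that $n$ is sufficiently large.

For an integer $N=\poly(n)$, the stream has at most $N$ updates, and the entries of $A$ and $x$ are multiples of $1/N$ of magnitude at most $N$. The matrix $A$ is read-only and is not charged to the algorithm. Space is the number of bits kept between updates, counted as at least $\log n$. All our lower bounds for samplers and estimators hold with $N=n^{15}$, even if random bits are free.

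\begin{definition}[Regular activation]\label{def:regular}
A continuous function $g:\R\to[0,\infty)$, not identically zero, is \emph{regular} if the following hold for each sign $s\in\{+,-\}$.
\begin{enumerate}
\item At each zero $u$, as $h\downarrow0$, either $g(u+sh)=\Theta(h^{\alpha_u^s})$ for some real $\alpha_u^s>0$, or $g(u+sh)=O(h^\alpha)$ for all $\alpha$. In the second case we put $\alpha_u^s=\infty$.
\item As $h\to\infty$, either $g(sh)=\Theta(h^{\beta^s})$ for some real $\beta^s$, or $g(sh)=O(h^\beta)$ for all real $\beta$, or $g(sh)=\Omega(h^\beta)$ for all real $\beta$. In the last two cases we put $\beta^s=-\infty$ and $\beta^s=\infty$, respectively.
\end{enumerate}
The \emph{growth order} of $g$ is $\beta=\max\{\beta^+,\beta^-\}$.
\end{definition}

\paragraph{Incoherent keys.}
All lower bounds use the same vocabulary. By Hoeffding's inequality and a union bound, there are unit vectors $\bar a_1,\dots,\bar a_n\in\{\pm1/\sqrt{d-1}\}^{d-1}$ with
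\[
|\ip{\bar a_i}{\bar a_j}|\le\rho:=\sqrt{6\ln n/(d-1)}\qquad(i\ne j).
\]
We set $a_i=(\sqrt{d-1}\,\bar a_i,1)\in\{\pm1\}^d$. In lower bounds we assume $d\ge C\log n$, where the absolute constant $C$ ensures $\rho\le10^{-4}$.

\paragraph{Hermite polynomials.}
Let $\gamma$ be the standard Gaussian measure on $\R$, with orthonormal polynomials $h_0=1,h_1,\dots$. If $\psi=\sum_s\widehat\psi_sh_s\in L^2(\gamma)$ and $z,z'$ are jointly Gaussian, standard, and have correlation $\varrho$, then \cite[Chapter~11]{OD14}
\begin{equation}\label{eq:mehler}
\E[\psi(z)\psi(z')]=\sum_s\widehat\psi_s^{\,2}\varrho^s.
\end{equation}
Cram\'er's inequality $|h_s(z)|\le1.09\,e^{z^2/4}$ \cite[22.14.17]{AS64} and the identity $h_s'=\sqrt s\,h_{s-1}$ give
\begin{equation}\label{eq:cramer}
|h_s^{(j)}(z)|\le3s^{j/2}\qquad(|z|\le2,\ s\ge1,\ j\ge0).
\end{equation}

\section{Exponential Sampler}\label{sec:exp}

Activations that grow very quickly are hard even without deletions. The argument is the one used for softmax in \cite{HO25}. In $\mathsf{INDEX}_n$, Alice has a subset of $[n]$ and sends one message to Bob, who must decide whether it contains his index $i$.

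\begin{theorem}[\cite{KNR99}]\label{thm:index}
Solving $\mathsf{INDEX}_n$ with probability at least $3/5$ requires $\Omega(n)$ bits, even with shared randomness.
\end{theorem}

\begin{theorem}\label{thm:exp}
If $g$ is regular with $\beta=\infty$ and $d\ge n^{\Omega(1)}$, then every $n$-sampler and every $n$-estimator uses $\Omega(n)$ bits.
\end{theorem}
\begin{proof}
By negating queries we may assume $\beta^+=\infty$. Alice inserts her set and sends the state. Bob queries $(\bar a_i/(\rho\sqrt{d-1}),0)$, rounded to multiples of $1/N$. Then $\ip{a_i}{x}\ge1/\rho-1=n^{\Omega(1)}$, and $|\ip{a_j}{x}|\le2$ for $j\ne i$. Hence $g(\ip{a_i}{x})>n^4G$, where $G=\max_{[-2,2]}g$.

If $i$ is present, then $Z(x)>n^4G$ and $p_i\ge1-n^{-3}$. Otherwise $Z(x)\le nG$ and $p_i=0$. Either algorithm distinguishes these cases with probability at least $2/3-o(1)$, so Theorem~\ref{thm:index} applies.
\end{proof}

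Song, Xie and Zhou asked whether softmax can be sampled in sublinear space when $\|Ax\|_\infty\le L=o(\log n)$. In their model, rejection sampling does this for $d\le n^{1-\Omega(1)}$. Store $x$ and $O(e^{2L}\log n)$ uniformly random rows, accept row $i$ with probability $e^{\ip{a_i}{x}-L}$, and return the first accepted row. This takes $d\,n^{o(1)}$ bits. From now on the inner products are unrestricted.

\section{Polynomial Sampler Upper Bound}\label{sec:upper}

We apply an $\ell_1$ sampler to every coordinate of the tensor product feature map.

\begin{theorem}[\cite{KNW10,JST11}]\label{thm:l1}
Vectors $y\in\Z^n$ with entries bounded by $\poly(n)$ have a linear sketch of $\poly(1/\epsilon,\log n)$ bits, including the random seed, with the following guarantees. It gives a $(1\pm\epsilon)$-approximation of $\|y\|_1$ with probability $1-1/\poly(n)$. If $y\ne0$, it also gives an index that equals $i$ with probability $(1\pm\epsilon)|y_i|/\|y\|_1\pm1/\poly(n)$.
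\end{theorem}

\begin{theorem}\label{thm:upper}
Let $g\asymp|P|$, where $P\in\mathbb C[z]$ has degree $t$. Using $d^t\poly(1/\epsilon,\log n)$ bits, one can return each index $i$ with probability $(1\pm\epsilon)p_i\pm1/\poly(n)$ and, with high probability, estimate $Z(x)$ within a factor $1+\epsilon$.
\end{theorem}
\begin{proof}
All inner products lie in the grid $N^{-2}\Z$. For each root $\zeta_j$ of $P$, let $u_j$ be a nearest grid point and $c_j=|\zeta_j-u_j|$. For $z$ in the grid, $|z-\zeta_j|\le|z-u_j|+c_j\le3|z-\zeta_j|$. So on the grid,
\[
g(z)\asymp\bar g(z):=\prod_{j=1}^t(|z-u_j|+c_j)=\sum_{E\subseteq[t]}c_E|P_E(z)|,
\]
where $c_E=\prod_{j\notin E}c_j$ and $P_E(z)=\prod_{j\in E}(z-u_j)$.

For each of the $O(d^t)$ monomials $q$ of degree at most $t$ in $d$ variables, sketch the integer vector $(w_i\,q(Na_i))_{i\in[n]}$. Use the same sketching matrix for all $q$. Once $x$ is known, put $y^E_i=w_iP_E(\ip{a_i}{x})$. The vector $N^{2t}y^E$ is a known integer combination of the sketched vectors, so we obtain its sketch by linearity.

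Use independent copies of this structure for the following steps. Estimate each $\|y^E\|_1$, and choose $E$ with probability proportional to $c_E$ times the estimate. (If all these products vanish, report $Z(x)=0$.) Then sample $i$ from $y^E$. The result is $i$ with probability
\[
(1\pm O(\epsilon))\,w_i\,\bar g(\ip{a_i}{x})/\bar Z\pm1/\poly(n),\qquad\text{where }\bar Z=\sum_Ec_E\|y^E\|_1.
\]
Accept with probability $g(\ip{a_i}{x})/(C'\bar g(\ip{a_i}{x}))$, which lies in $[\Omega(1),1]$ for a suitable constant $C'$, and reject if the denominator is zero. The first accepted index in $O(\log n)$ trials is the sample. Moreover, $O(\epsilon^{-2}\log n)$ trials estimate the acceptance rate, which is $(1\pm O(\epsilon))Z(x)/(C'\bar Z)$. Rescaling $\epsilon$ finishes the proof.
\end{proof}

For $g(z)=|z|^t$ no rejection is needed, so the algorithm reads $a_i$ only when token $i$ is updated.

\section{Sampler Lower Bound}\label{sec:lower}

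This section does not assume that $g$ is regular. The next definition says that, after an affine change of variable, $g$ nearly vanishes at $k$ places in a window of radius $r$. At another place in the window, it is at least $r^b$ times its overall size. For a smooth function, $k$ zeros in such a window would force $b\ge k$.

\begin{definition}[Obstruction]\label{def:obs}
Let $k\ge1$ be an integer and $b\ge0$. The function $g$ has a \emph{$(k,b)$-obstruction} if there is a constant $C_0$ such that the following exist for every sufficiently small $r>0$:
\begin{itemize}
\item numbers $u,B$ with $|u|\le C_0$ and $1\le B\le r^{-C_0}$;
\item intervals $J_*,J_1,\dots,J_k\subseteq[-r,r]$ of length at least $r^{C_0}$, where $J_1,\dots,J_k$ are at pairwise distance at least $r^{C_0}$.
\end{itemize}
With $\tilde g(z)=g(u+Bz)$ and $g_*=\inf_{J_*}\tilde g$, we require $g_*>0$ and
\begin{align}
\tilde g&\le\eta_0\,g_*\ \text{ on }[-\ln(1/r),\ln(1/r)],&\eta_0&:=r^{-b},\label{eq:O1}\\
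\tilde g&\le\eta_j\,g_*\ \text{ on }J_j\text{ for }j\in[k],&\eta_j&:=r^{3k}\prod_{l\in[k]\setminus\{j\}}\dist(J_j,J_l).\label{eq:O2}
\end{align}
\end{definition}

\begin{theorem}\label{thm:lower}
Suppose $g$ has a $(k,b)$-obstruction. There is a constant $c>0$ with the following property. If $d\ge C\log n$ and some $n^c$-sampler or $n^c$-estimator uses $S\le n^c$ bits, then
\[
b\ge k\qquad\text{and}\qquad S=\Omega\big((d/\log n)^k\big).
\]
\end{theorem}

\subsection{From a streaming algorithm to a subspace}

Let $0<H\le n^7$. Let $\omega$ be a random variable that determines a query $x$, an index $i^*$, and vectors $\mu,\sigma\in[1,n^7]^n$ with $\mu_i\ge\sigma_i\ln n+n^3$. For $\chi\in\{0,1\}$, say that $w\in\Z^n$ has \emph{type $\chi$} if
\[
\big|w_i-\mu_i-\chi H\,\mathbf 1[i=i^*]\big|\le\sigma_i\ln n+n^3\qquad\text{for all }i.
\]

\begin{lemma}\label{lem:linear}
Suppose an algorithm uses $S\le n$ bits. Suppose that for every $\omega$ and every legal stream ending in a vector of type $\chi$, its answer to $x$, together with $\omega$, determines $\chi$ with probability at least $2/3-o(1)$. Then there is a subspace $V\subseteq\R^n$ of dimension $O(S)$, not depending on $\omega$, such that with probability at least $1/4$ over $\omega$, some nonzero $f\in V$ satisfies
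\begin{equation}\label{eq:detect}
\sigma_i|f_i|\le10H|f_{i^*}|\qquad\text{for all }i.
\end{equation}
\end{lemma}
\begin{proof}
Let $R=n^2$ and $\Gamma=n^9$. Independently draw $\omega$, a uniform bit $\chi$, and Gaussian vectors
\[
X_1,\dots,X_R\sim\mathcal N(0,\Gamma^2I),\qquad G_1\sim\mathcal N(0,\mathrm{diag}(\sigma_i^2)),\qquad G_2\sim\mathcal N(0,I).
\]
(Here $G_1$ is an independent standard Gaussian vector scaled by $\sigma$.) Put $X=\sum_lX_l$ and $Y=\mu+\chi He_{i^*}+G_1+G_2-X$.

The stream first inserts $n^{13}$ copies of every token. It then adds the blocks $\lfloor X_1\rfloor,\dots,\lfloor X_R\rfloor$, and finally adds $\lfloor Y\rfloor-n^{13}\mathbf 1$. Each block is carried out by unit updates, one coordinate at a time. With probability $1-o(1)$ we have $\|X_l\|_\infty\le\Gamma n$, $|(G_1)_i|\le\sigma_i\ln n$ and $\|G_2\|_\infty\le n$ for all $l,i$. In that case the stream is legal and ends in a vector of type $\chi$. On illegal streams, extend the algorithm arbitrarily.

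\emph{Fixing the states.}
Add an update counter to the state, and fix the random bits of the algorithm by averaging. Condition on its states before and after each of the first $R$ blocks. Then the $X_l$ remain independent of each other and of $(\omega,\chi,G_1,G_2)$. Each $X_l$ is a Gaussian conditioned on the set $E_l$ of values that cause the $l$-th transition.

There are $2^{O(S)}$ states. So for some $S'=O(S)$, with probability $1-o(1)$ every $E_l$ has Gaussian measure at least $2^{-S'}$. Fix a sequence of states that has this property and conditional success probability at least $2/3-o(1)$. The answer is now a function of $(\omega,Y)$. Let $\mathrm{TV}_\omega$ be the total variation distance between the laws of $Y$ for $\chi=0$ and $\chi=1$, given $\omega$. Then
\begin{equation}\label{eq:tv}
\E_\omega\mathrm{TV}_\omega\ge1/3-o(1).
\end{equation}

\emph{The subspace.}
Let $\widehat\nu_l$ be the characteristic function of the conditioned $X_l$, and let $\Xi=\{\xi\in\R^n:\prod_l|\widehat\nu_l(\xi)|\ge2^{-R}\}$. Choose a maximal sequence $\xi_1,\dots,\xi_m\in\Xi$ in which each vector is at distance at least $2/\Gamma$ from the span of the earlier ones. Let $V$ be their span. Every point of $\Xi$ is within $2/\Gamma$ of $V$.

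By the AM--GM inequality, some $l$ satisfies $\sum_j|\widehat\nu_l(\xi_j)|\ge m/2$. For suitable phases $\vartheta_j$, the sum $U=\sum_j\cos(\ip{\xi_j}{X_l}-\vartheta_j)$ therefore has $\E[U\mid E_l]\ge m/2$. Under the unconditioned Gaussian, $\ip{\xi_j}{X_l}$ is Gaussian with variance at least $4$ given the earlier inner products. So the $j$-th cosine has conditional mean at most $e^{-2}<1/4$. Jensen's inequality and Hoeffding's lemma give
\[
2^{-S'}e^{m/8}\le\E\,e^{U/4}\le e^{m/16+m/32}.
\]
Hence $m\le32S'=O(S)$.

\emph{Shifts orthogonal to $V$ are invisible.}
Let $\mathsf p$ be the conditional density of $G_2-X$, and let $\mathsf e\perp V$ be a unit vector. Fix a real even Schwartz function $\Psi$ on $\R$ with $0\le\widehat\Psi\le1$ and $\widehat\Psi=1$ on $[-2,2]$. Define $\mathsf q(z)=\int\mathsf p(z-s\Gamma\mathsf e)\Psi(s)\,ds$. Then $\widehat{\mathsf q}(\xi)=\widehat{\mathsf p}(\xi)\widehat\Psi(\Gamma\ip{\xi}{\mathsf e})$, which equals $\widehat{\mathsf p}(\xi)$ on $\Xi$. Outside $\Xi$ we have $|\widehat{\mathsf p}(\xi)|\le2^{-R}e^{-\|\xi\|^2/2}$. Fourier inversion gives $\|\mathsf p-\mathsf q\|_\infty\le2^{-R}$.

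The cube $[-3\Gamma n^3,3\Gamma n^3]^n$ has volume $2^{O(n\log n)}=o(2^R)$. Both $\mathsf p$ and $|\mathsf q|$ have integral $o(1)$ outside it, because $\Pr[\|X_l\|_\infty>\Gamma n\mid E_l]\le2^{S'}\cdot2ne^{-n^2/2}$ and $\int_{|s|>n^3}|\Psi|=o(1)$. Thus $\|\mathsf p-\mathsf q\|_1=o(1)$. For $|h|\le2n^7$ it follows that
\begin{equation}\label{eq:invisible}
\|\mathsf p(\cdot-h\mathsf e)-\mathsf p\|_1\le2\|\mathsf p-\mathsf q\|_1+\|\Psi'\|_1|h|/\Gamma=o(1),
\end{equation}
uniformly in $\mathsf e$ and $h$.

\emph{The functional.}
Given $\omega$, let $f\in V$ be the unique vector with $\sum_i\sigma_i^2f_if_i'=Hf'_{i^*}$ for all $f'\in V$. Put $\tau^2=\sum_i\sigma_i^2f_i^2=Hf_{i^*}$. Then $He_{i^*}=v_1+v_2$, where $v_1=(\sigma_i^2f_i)_i$ and $v_2\perp V$. Shifting $G_1$ by $v_1$ changes its law by at most $\tau/2$ in total variation.

If $\tau\le1/10$, then $\|v_2\|\le2n^7$, and \eqref{eq:invisible} gives $\mathrm{TV}_\omega\le1/20+o(1)$. By \eqref{eq:tv}, we have $\tau>1/10$ with probability at least $1/4$. In that case $f\ne0$ and $\sigma_i|f_i|\le\tau\le10\tau^2=10Hf_{i^*}$.
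\end{proof}

\subsection{The hard distribution}

Assume the hypotheses of Theorem~\ref{thm:lower}, and let $\kappa=n^c$. Apply Definition~\ref{def:obs} with
\[
r=n^{-c_0},\qquad c_0=\frac1{8((C_0+3)k+b)}.
\]
Then $r^{C_0}$, $r^{2k}$, $B$ and $\eta_0,\dots,\eta_k$ all lie in $[n^{-1/8},n^{1/8}]$.

Below, $Q$ denotes a quantity bounded by $n^{C_kc}$, where $C_k$ depends only on $k$. Its value may change from line to line, so it absorbs fixed powers of $S$, $\kappa$ and $\log n$. We take $c$ small enough that
\begin{equation}\label{eq:Q}
Q=o(n^{1/8}),\qquad Qr=o(1),\qquad\text{and}\qquad Qr^{k-b}=o(1)\ \text{ if }b<k.
\end{equation}

\paragraph{The query.}
Draw $y\sim\mathcal N(0,I_{d-1})$ and an independent uniform $\theta\in[-1,1]$. Put $z_i=\ip{\bar a_i}{y}$. The query $x$ is $(By/\sqrt{d-1},\,u-B\theta)$, rounded to multiples of $1/N$. So $g(\ip{a_i}{x})$ is the value of $\tilde g$ at a point within $1/n$ of $z_i-\theta$.

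Partition $[-2,2]$ into $\lceil n^{1/4}\rceil$ equal intervals, called \emph{cells}. For a cell $I$, let $\psi_I=\mathbf 1_I/\gamma(I)$. For $j\in\{*,1,\dots,k\}$, let $\theta_j$ be the midpoint of $\theta+J_j$, let $I_j$ be the cell containing it, and let $T_j=\{i:z_i\in I_j\}$. Also put $T_0=[n]$.

Let $\mathcal E$ be the event that $\max_i|z_i|\le2\sqrt{\ln n}$, $\|y\|_\infty\le n$ and $|T_*|\ge n\gamma(I_*)/2$. By \eqref{eq:cramer}, every Hermite coefficient of $\psi_I$ has magnitude at most $3$. By \eqref{eq:mehler}, for a fixed cell $I$ the average $\frac1n\sum_i\psi_I(z_i)$ has mean $1$ and variance at most $10\rho+1/(n\gamma(I))$. Chebyshev's inequality and Gaussian tail bounds give $\Pr[\mathcal E]\ge0.99$.

The cells are much shorter than the intervals $J_j$, and $\ln(1/r)=c_0\ln n$. So on $\mathcal E$,
\begin{equation}\label{eq:gvalues}
g(\ip{a_i}{x})\ge g_*\quad(i\in T_*),\qquad g(\ip{a_i}{x})\le\eta_jg_*\quad(i\in T_j,\ 0\le j\le k).
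\end{equation}

\paragraph{The multiplicities.}
On $\mathcal E$, choose $i^*$ uniformly from $T_*$, and let $i'$ be another element of $T_*$. For $0\le j\le k$, choose a uniformly random ranking $\pi_j:T_j\to[|T_j|]$. Set $H=\kappa^4n^5$ and
\[
\sigma_i=1+\sum_{0\le j\le k:\ i\in T_j}\frac{n^5}{\eta_j\,\pi_j(i)},\qquad
\mu_i=\sigma_i\ln n+n^3+\mathbf 1[i=i']\,\frac{\kappa^2n^5g_*}{g(\ip{a_{i'}}{x})}.
\]
Let $\omega$ consist of all these choices, conditioned on $\mathcal E$.

A vector of type $\chi$ is the sum of three parts: the extra weight on $i'$, the weight $\chi H$ on $i^*$, and a vector with entries in $[0,2\sigma_i\ln n+2n^3]$. By \eqref{eq:gvalues} and the bound on harmonic sums, the third part contributes $O(n^5g_*\log^2n)$ to $Z(x)$. Therefore
\begin{align*}
\chi=0:&\quad Z(x)\le2\kappa^2n^5g_*\quad\text{and}\quad p_{i^*}=O(\kappa^{-2}\log^2n),\\
\chi=1:&\quad Z(x)\ge\kappa^4n^5g_*\quad\text{and}\quad p_{i^*}\ge1-2\kappa^{-2}.
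\end{align*}
A $\kappa$-estimator determines $\chi$ with probability at least $2/3$. A $\kappa$-sampler determines it with probability at least $2/3-o(1)$, by testing whether the output is $i^*$. Thus Lemma~\ref{lem:linear} gives a subspace $V$ of dimension $m=O(S)$. Removing the conditioning on $\mathcal E$,
\begin{equation}\label{eq:success}
\Pr\big[\mathcal E\text{ holds and some nonzero }f\in V\text{ satisfies \eqref{eq:detect}}\big]\ge0.24.
\end{equation}

\subsection{A subspace along a random query}

We first make $V$ incoherent. The \emph{leverage scores} of a subspace are the diagonal entries of the orthogonal projection onto it.

\begin{theorem}[{\cite[Lemma~1]{CLM15}}]
For every $m$-dimensional subspace $V\subseteq\R^n$ and every $\alpha>0$, there is a diagonal matrix $W$ with entries in $[0,1]$, at most $m/\alpha$ of its diagonal entries different from $1$, such that all leverage scores of $WV$ are at most $\alpha$.
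\end{theorem}

Take $\alpha=100m/n$, so that at most $n/100$ coordinates are reweighted. A scaled orthonormal basis of $WV$ gives vectors $\phi_1,\dots,\phi_n$ of dimension at most $m$ with
\[
WV=\{(\ip{\phi_i}{v})_{i\in[n]}\}_v,\qquad\frac1n\sum_i\phi_i\phi_i^\top=I,\qquad\|\phi_i\|^2\le100m.
\]
These vectors do not depend on $y$ or $\theta$. Let $D=\lceil\log_2n\rceil$, and define
\[
M(\psi)=\frac1n\sum_i\psi(z_i)\phi_i\phi_i^\top,\qquad\Sigma(z)=\sum_{s<D}h_s(z)M(h_s).
\]
The matrix polynomial $\Sigma$ depends on $y$ but not on $\theta$. The next lemma shows that it approximates the covariance on every cell. It is related to the fact that a random equator samples a function on the sphere accurately \cite{KR11}.

\begin{lemma}\label{lem:poly}
With probability at least $0.98$ over $y$, the following hold.
\begin{enumerate}
\item[(a)] For every cell $I$ and every $z\in I$, we have $\|\Sigma(z)\|\le Q$ and $\|M(\psi_I)-\Sigma(z)\|\le Qn^{-1/4}$.
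\item[(b)] $\sum_{2k\le s<D}s^k\|M(h_s)\|\le O(\sqrt m\,\rho^k)+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $\psi$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree less than $s$. We have $\sum_{i,j}\ip{\phi_i}{\phi_j}^2\le mn^2$ and $\sum_i\|\phi_i\|^4\le100m^2n$. Separating the terms with $i=j$ and using \eqref{eq:mehler},
\begin{equation}\label{eq:hs}
\E\|M(\psi)\|_F^2=\frac1{n^2}\sum_{i,j}\ip{\phi_i}{\phi_j}^2\,\E[\psi(z_i)\psi(z_j)]\le\|\psi\|_{L^2(\gamma)}^2\Big(m\rho^s+\frac{100m^2}n\Big).
\end{equation}
In particular $\E\|M(h_s)\|\le\sqrt m\,\rho^{s/2}+10m/\sqrt n$. Markov's inequality gives (b) with probability $0.99$. It also gives $\sum_{s<D}\|M(h_s)\|\le Q$ with probability $1-o(1)$. By \eqref{eq:cramer}, we then have $\|\Sigma\|,\|\Sigma'\|\le Q$ on $[-2,2]$.

Let $\psi_I^\perp$ be $\psi_I$ minus its Hermite terms of degree less than $D$. Then
\[
M(\psi_I)=\int\Sigma\,\psi_I\,d\gamma+M(\psi_I^\perp).
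\]
The integral is an average of $\Sigma$ over $I$, so it is within $Qn^{-1/4}$ of $\Sigma(z)$ for $z\in I$. Since $\rho^D\le1/n$ and $\|\psi_I\|_{L^2(\gamma)}^2=O(n^{1/4})$, inequality \eqref{eq:hs} gives $\E\sum_I\|M(\psi_I^\perp)\|_F^2=O(m^2n^{-1/2})$. Markov's inequality now gives (a) with probability $1-o(1)$.
\end{proof}

Let $\lambda=r^{2k}$. Each $M(\psi_I)$ is positive semidefinite. So under (a), by \eqref{eq:Q}, all eigenvalues of $\Sigma(z)$ are at least $-\lambda/2$ for $z\in[-2,2]$. We can then define
\[
K(z)=(\lambda I+\Sigma(z))^{-1}\Sigma(z)=I-\lambda(\lambda I+\Sigma(z))^{-1},
\]
and $\|K(z)\|\le1$ on $[-2,2]$. At particular points the derivatives of $K$ may be as large as a power of $1/\lambda$. Near a random point they are much smaller.

\begin{lemma}\label{lem:resolvent}
Fix $y$ satisfying (a). With probability $1-o(1)$ over $\theta$, we have $\|K^{(k)}(z)\|\le Q$ for all $z\in[\theta-r,\theta+r]$.
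\end{lemma}
\begin{proof}
Let $\zeta$ be an entry of $K$. By Cramer's rule, each of $\zeta,\zeta',\dots,\zeta^{(k)}$ is a ratio of polynomials of degree at most $\Delta=(k+1)mD$, with no pole in $[-2,2]$. Such a function is constant or takes each value at most $\Delta$ times. Let $L=\Delta m^2\ln n$. For $j<k$, a change of variables gives
\[
\int_{\{z\in[-2,2]:\ |\zeta^{(j)}(z)|\le L^j\}}|\zeta^{(j+1)}(z)|\,dz\le2\Delta L^j.
\]
So the set where $|\zeta^{(j)}|\le L^j$ and $|\zeta^{(j+1)}|>L^{j+1}$ has measure at most $2\Delta/L$.

Since $|\zeta|\le1$, the subset of $[-2,2]$ where $|\zeta^{(k)}|>L^k$ has measure at most $2k\Delta/L$. It is a union of at most $2\Delta+1$ intervals. Over all entries of $K$, the $r$-neighborhoods of these sets have total measure at most
\[
m^2\big(2k\Delta/L+2r(2\Delta+1)\big)=o(1).
\]
For $\theta$ outside them, $\|K^{(k)}\|\le mL^k\le Q$ on $[\theta-r,\theta+r]$.
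\end{proof}

Finally, the random rankings turn \eqref{eq:detect} into an $\ell_1$ bound. This is a version of the embedding of $\ell_1$ into $\ell_\infty$ by random scaling \cite{WZ13}.

\begin{lemma}\label{lem:rank}
Let $\pi$ be a uniformly random ranking of a fixed nonempty set $T\subseteq[n]$. With probability $1-o(1)$, every $f\in WV$ satisfies
\[
\sum_{i\in T}|f_i|\le Q\,|T|\max_{i\in T}\frac{|f_i|}{\pi(i)}.
\]
\end{lemma}
\begin{proof}
Each set $\{i\in T:|f_i|\ge h\}$ is cut out of the points $\phi_i$ by a union of two halfspaces. By the Sauer--Shelah lemma there are at most $(n+1)^{2m+2}$ such sets. A fixed set of size $s\ge1$ misses the first $L$ ranks with probability at most $e^{-sL/|T|}$. Take $L=\lceil(2m+3)\ln(n+1)\,|T|/s\rceil$. By a union bound, with probability $1-o(1)$, every such set of size $s\ge1$ contains an element of rank at most $Q|T|/s$.

It follows that the $s$-th largest of the values $|f_i|$, $i\in T$, is at most $(Q|T|/s)\max_i|f_i|/\pi(i)$. Summing over $s$ proves the lemma.
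\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We list the events we need.
\begin{itemize}
\item The conclusions of Lemmas~\ref{lem:poly} and~\ref{lem:resolvent} hold, and that of Lemma~\ref{lem:rank} holds for each nonempty $T_j$ with $0\le j\le k$. This fails with probability at most $0.02+o(1)$.
\item $|T_j|\le Qn\gamma(I_j)$ for $j\in[k]$. By Markov's inequality this fails with probability $o(1)$.
\item $W_{i^*i^*}=1$. Given $\theta$, the expected number of reweighted coordinates in $T_*$ is at most $n\gamma(I_*)/100$. So the probability that $\mathcal E$ holds and this event fails is at most $0.02$.
\item Every $f\in WV$ satisfies $f_{i^*}^2\le\frac{100m}{|T_*|}\sum_{i\in T_*}f_i^2$. The leverage scores of the restriction of $WV$ to $T_*$ sum to at most $m$, so this fails with probability at most $0.01$.
\end{itemize}
By \eqref{eq:success}, there is an outcome in which $\mathcal E$ and all these events hold, and some nonzero $f\in V$ satisfies \eqref{eq:detect}. Fix it.

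Necessarily $f_{i^*}\ne0$. Replacing $f$ by $Wf$ keeps $f_{i^*}$ and preserves \eqref{eq:detect}. After scaling, $f_i=\ip{\phi_i}{v}$ for a unit vector $v$. Thus $\frac1n\sum_if_i^2=1$ and $|f_i|\le10\sqrt m$. For $i\in T_j$, inequality \eqref{eq:detect} gives $|f_i|/\pi_j(i)\le10\kappa^4\eta_j|f_{i^*}|$. By Lemma~\ref{lem:rank},
\begin{equation}\label{eq:l1}
\sum_{i\in T_j}|f_i|\le Q\,\eta_j\,|T_j|\,|f_{i^*}|\qquad(0\le j\le k).
\end{equation}

\emph{Step 1: $Kv$ is small on the whole window.}
For $j\in[k]$, inequality \eqref{eq:l1} gives
\[
\|M(\psi_{I_j})v\|\le\frac1{n\gamma(I_j)}\sum_{i\in T_j}|f_i|\,\|\phi_i\|\le Q\eta_j.
\]
Since $\eta_j\ge n^{-1/8}$, Lemma~\ref{lem:poly}(a) gives $\|\Sigma(\theta_j)v\|\le Q\eta_j$. Hence
\[
\|K(\theta_j)v\|\le\frac2\lambda\,Q\eta_j\le Qr^k\prod_{l\in[k]\setminus\{j\}}|\theta_j-\theta_l|.
\]
Interpolate each coordinate of $K(z)v$ at the nodes $\theta_1,\dots,\theta_k$. On $[\theta-r,\theta+r]$, the $j$-th Lagrange basis polynomial has magnitude at most $\prod_{l\ne j}|\theta_j-\theta_l|^{-1}$, because $2r\le1$. By Lemma~\ref{lem:resolvent}, the interpolation error there is at most $Q(2r)^k$. Therefore
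\[
\|K(z)v\|\le Qr^k\qquad\text{for }|z-\theta|\le r.
\]

\emph{Step 2: the second moment vanishes to order $2k$.}
Let $F(z)=v^\top\Sigma(z)v$, and expand $v$ in an eigenbasis of $\Sigma(z)$. The eigenvalues in $[-\lambda/2,\lambda]$ contribute at most $\lambda$ to $|F(z)|$. On the other eigenvectors, $K(z)$ has eigenvalue at least $1/2$. So
\begin{equation}\label{eq:F}
|F(z)|\le\lambda+4\|\Sigma(z)\|\,\|K(z)v\|^2\le Qr^{2k}\qquad\text{for }|z-\theta|\le r.
\end{equation}

\emph{Step 3: $b\ge k$.}
By the last event in the list, the event $\mathcal E$, Lemma~\ref{lem:poly}(a) and \eqref{eq:F},
\[
f_{i^*}^2\le200m\,v^\top M(\psi_{I_*})v\le200m\big(F(\theta_*)+Qn^{-1/4}\big)\le Qr^{2k}.
\]
Combining this with \eqref{eq:l1} for $j=0$,
\[
1=\frac1n\sum_if_i^2\le\frac{10\sqrt m}n\sum_i|f_i|\le Qr^{-b}|f_{i^*}|\le Qr^{k-b}.
\]
By \eqref{eq:Q}, this is impossible if $b<k$.

\emph{Step 4: the dimension is large.}
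Write $F=F_0+F_1$, where $F_0$ consists of the Hermite terms of degree less than $2k$. By \eqref{eq:cramer} and Lemma~\ref{lem:poly}(b),
\begin{equation}\label{eq:F1}
|F_1^{(j)}(z)|\le O(\sqrt m\,\rho^k)+o(1)\qquad(|z|\le2,\ 0\le j\le2k).
\end{equation}
In particular $|F^{(2k)}|\le Q$ on $[-2,2]$. By \eqref{eq:F}, the Taylor polynomial of $F$ at $\theta$ of degree $2k-1$ is therefore bounded by $Qr^{2k}$ on $[\theta-r,\theta+r]$. Rescale this interval to $[-1,1]$ and use the equivalence of norms on polynomials of degree less than $2k$. We obtain
\[
|F^{(j)}(\theta)|\le Qr^{2k-j}=o(1)\qquad(0\le j<2k).
\]
On the other hand, $M(h_0)=I$, so
\[
1=\int F_0\,d\gamma=\sum_{j<2k}\frac{F_0^{(j)}(\theta)}{j!}\int(z-\theta)^j\,d\gamma(z).
\]
As $|\theta|\le1$, some $j<2k$ has $|F_0^{(j)}(\theta)|=\Omega(1)$. For this $j$ we also have $|F_1^{(j)}(\theta)|=\Omega(1)$. By \eqref{eq:F1}, $m=\Omega(\rho^{-2k})=\Omega((d/\log n)^k)$. Since $m=O(S)$, the theorem follows.
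\end{proof}

\section{The General Activation Problem}\label{sec:general}

It remains to find the obstructions.

\begin{lemma}\label{lem:classify}
Let $g$ be regular with $\beta<\infty$.
\begin{enumerate}
\item If $\beta>0$, then $g$ has a $(\lceil\beta\rceil,b)$-obstruction for every $b>\beta$.
\item Either $g\asymp|P|$ for some $P\in\mathbb C[z]$, or $g$ has a $(k,b)$-obstruction with $b<k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $J_0$ be a nondegenerate compact interval on which $g>0$. Put $\delta=r^{C_1}$. Here and below, $C_1,C_2\ge2$ are sufficiently large constants. Let $\mathcal J(z,s,k)$ be the family of $k$ intervals $z+s[2j\delta,(2j+1)\delta]$ for $j\in[k]$. If $J_1,\dots,J_k$ form one such family, then $\eta_j\ge r^{3k}\delta^{k-1}$.

\emph{Case 1: $\beta<0$.}
Then $g$ is bounded, and $g(z)=O(|z|^{\beta'})$ for some real $\beta'<0$. Take $k=1$, $b=1/2$, $u=0$, $B=1/\delta$, $J_*=J_0/B$ and $J_1=[r/2,r]$. We have $g_*=\Theta(1)$, so \eqref{eq:O1} holds. On $J_1$ we have $\tilde g/g_*=O((rB)^{\beta'})\le r^3$, which is \eqref{eq:O2}.

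\emph{Case 2: $\beta\ge0$, behavior at infinity.}
By reflection assume $\beta=\beta^+$. Take $u=0$, $B=\delta^{-C_2}$ and $J_*=[r/2,r]$. Then $g_*=\Theta((rB)^\beta)$. Since $g(z)=O((1+|z|)^\beta)$, condition \eqref{eq:O1} holds for every $b>\beta$.

On $\mathcal J(0,+,k)$ we have $\tilde g/g_*=O((\delta/r)^\beta)$. For $\beta>k-1$ and large $C_1$, this gives \eqref{eq:O2}. Part 1 follows, and so does part 2 when $\beta$ is not an integer.

If $\beta^-<\beta$, choose a real $\beta'\in[\beta^-,\beta)$. On $\mathcal J(0,-,k)$ we have $\tilde g/g_*=O((\delta B)^{\beta'-\beta})$. For any fixed $k$ and large $C_2$, this gives \eqref{eq:O2}. Taking $k>b$ proves part 2 in this situation.

We may now assume that $\beta^+=\beta^-=t$ is a nonnegative integer. For each zero $u$, let $k_u=\lceil\max\{\alpha_u^+,\alpha_u^-\}\rceil\in\{1,2,\dots,\infty\}$.

\emph{Case 3: $\sum_uk_u>t$.}
Choose distinct zeros $u_1,\dots,u_q$ and positive integers $k_l\le k_{u_l}$ with sum $k=t+1$. For each $l$ there are a sign $s_l$ and a real $\alpha_l>k_l-1$ with $g(u_l+s_lh)=O(h^{\alpha_l})$. Take $u=0$, $B=C_2/r$ and $J_*=J_0/B$. Let $J_1,\dots,J_k$ be the intervals of the families $\mathcal J(u_l/B,s_l,k_l)$. For large $C_2$, all these intervals lie in $[-r,r]$.

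We have $g_*=\Theta(1)$, so \eqref{eq:O1} holds with $b=t+1/2<k$. Different families are at distance $\Omega(r)$. So an interval $J_j$ of the $l$-th family has $\eta_j=\Omega(r^{4k}\delta^{k_l-1})$, while $\tilde g=O((\delta/r)^{\alpha_l})$ on it. For large $C_1$ this gives \eqref{eq:O2}.

\emph{Case 4: $\sum_uk_u\le t$, and $\alpha:=\alpha_u^s<k_u$ for some zero $u$ and sign $s$.}
Use this $u$, with $B=1$, $k=k_u$ and $J_*=s[r/2,r]$. Then $g_*=\Theta(r^\alpha)$, so \eqref{eq:O1} holds for every $b\in(\alpha,k)$. Some sign $s'$ has $\alpha':=\alpha_u^{s'}>k-1$. On $\mathcal J(0,s',k)$ we have $\tilde g/g_*=O(\delta^{\alpha'}r^{-\alpha})$, which gives \eqref{eq:O2} for large $C_1$.

In the remaining case, $\sum_uk_u\le t$ and $\alpha_u^+=\alpha_u^-=k_u$ at each of the finitely many zeros. Let
\[
P(z)=(z+\sqrt{-1})^{\,t-\sum_uk_u}\prod_u(z-u)^{k_u}.
\]
The ratio $g/|P|$ is bounded above and below near each zero and near $\pm\infty$. Elsewhere it is continuous and positive. Hence $g\asymp|P|$.
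\end{proof}

\begin{theorem}[Main result]\label{thm:main}
For every regular $g$ there is a constant $c>0$ such that the following hold.
\begin{enumerate}
\item Suppose $g\asymp|P|$ for some $P\in\mathbb C[z]$ of degree $t$. Then there are a $(1+\epsilon)$-sampler and a $(1+\epsilon)$-estimator using $d^t\poly(1/\epsilon,\log n)$ bits. For $d\ge C\log n$, every $n^c$-sampler and every $n^c$-estimator uses $\Omega(\min\{(d/\log n)^t,n^c\})$ bits.
\item Otherwise, every $n^c$-sampler and every $n^c$-estimator uses at least $n^c$ bits. This holds for $d\ge C\log n$ if $\beta<\infty$, and for $d\ge n^\epsilon$, with any fixed $\epsilon>0$, if $\beta=\infty$.
\end{enumerate}
In particular, $\poly(d,\log n)$ space is possible if and only if $g\asymp|P|$ for some polynomial $P$.
\end{theorem}
\begin{proof}
The algorithm is Theorem~\ref{thm:upper}. The lower bound in part 1 is trivial for $t=0$. For $t\ge1$ we have $\beta=t$, and the bound follows from Lemma~\ref{lem:classify}(1) and Theorem~\ref{thm:lower}. Part 2 follows from Lemma~\ref{lem:classify}(2) and Theorem~\ref{thm:lower} if $\beta<\infty$, and from Theorem~\ref{thm:exp} if $\beta=\infty$.
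\end{proof}

We close with the consequence for regression.

\begin{corollary}\label{cor:regression}
Let $p\ge1$ and $d\ge C\log n$. Consider $\ell_p$ regression in $d+1$ variables on a multiset of labeled rows with $O(\log n)$-bit entries, given by $\poly(n)$ insertions and deletions. Suppose a one-pass algorithm returns a $2$-approximate minimizer with probability $2/3$. Then it uses $n^{\Omega(1)}$ bits if $p$ is not an integer, and $\Omega(\min\{(d/\log n)^p,n^c\}/\log n)$ bits if $p$ is an integer.
\end{corollary}
\begin{proof}
We build an $O(1)$-estimator for $g(z)=|z|^p$. Run $O(\log n)$ independent copies of the algorithm, feeding token $i$ as the row $(a_i,0)$ with label $0$. Choose an integer $\Lambda=\poly(n)$ such that $Z(v)^{1/p}\le\Lambda\|v\|_p$ for all $v$ and all legal $w$. Given $x$ and a scale $s$, continue from the saved states with $d+1$ more rows, so that the objective in $(x',\tau)\in\R^d\times\R$ becomes
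\[
Z(x')+\Lambda^p\|x'-\tau x\|_p^p+s^p|\tau-1|^p.
\]
Let $\nu=Z(x)^{1/p}$. The points $(x,1)$ and $(0,0)$ show that the optimum is at most $\min\{\nu,s\}^p$. So a $2$-approximate minimizer satisfies $s|\tau-1|\le2\nu$ and
\[
|\tau|\nu\le Z(x')^{1/p}+\Lambda\|x'-\tau x\|_p\le4s.
\]
Thus $\tau>1/2$ if $s>4\nu$, and $\tau<1/2$ if $s<\nu/8$. The number $\nu$ is zero or lies in $[1/\poly(n),\poly(n)]$. Majority votes at $O(\log n)$ powers of two $s$ therefore determine it within a constant factor. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Conclusions}

Among regular activations, only those comparable to the modulus of a polynomial can be sampled in small space when tokens are inserted and deleted. For these activations, the tensor product feature map is optimal up to logarithmic factors once the vocabulary is a sufficiently large polynomial in $d$.

Our lower bounds use multiplicities as large as $\poly(n)$, and repeated tokens are necessary for them. If the final $w$ lies in $\{0,1\}^n$ and $q=\lceil p/2\rceil$, then an $\ell_{p/q}$ sampler applied to $(w_i\ip{a_i}{x}^q)_i$ handles $|z|^p$ with $d^q\poly(\log n)$ bits. We do not know whether the exponent $\lceil p/2\rceil$ is optimal in that setting. It also remains open to find the best exponent $c$ for specific activations, and to determine which of them are hard in constant dimension.

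\end{document}
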